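\documentclass[11pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\zero}{\mathbf{0}}
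\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\norm}[1]{\|#1\|}

\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{How Much Worse than a Linear Predictor\\ Can a Trained ResNet Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A residual unit followed by a linear output layer is known to have no local
minimum worse than the best linear predictor. This does not tell us what
training achieves, because the parameters may never converge. We ask for the
approximation ratio of training: Starting from zero output weights and a zero
residual, what fraction of the initial gap to the best linear predictor can
survive gradient flow? We prove that the worst-case answer is exactly
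$e^{-4\pi}\approx 3.5\cdot 10^{-6}$. The upper bound holds for every smooth
convex loss, data distribution and residual branch, at a rate which does not
depend on the branch or on the dimension. Its $4\pi$ is the constant of the
planar isoperimetric inequality. The lower bound is a smooth problem with
exactly linear labels, in which every local minimum has zero loss, and yet
gradient flow stalls forever from all initializations near zero. We also show
that under local smoothness assumptions, plain stochastic gradient descent
comes arbitrarily close to the same ratio in polynomially many steps, without
projections, regularization or changes to the architecture.
\end{abstract}

\section{Introduction}

The appeal of residual networks \citep{he2016deep} rests on the idea that a
residual branch can do no harm: If it is useless, the network can ignore it and
rely on the skip connection. \citet{shamir2018resnets} formalized this idea for
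networks of the form
\begin{equation}\label{eq:net}
\bx~\mapsto~\bw^\top\left(\bx+Vf_\theta(\bx)\right),
\end{equation}
where the branch $f_\theta$ is arbitrary. He proved that for smooth convex
losses, every local minimum is at least as good as every linear predictor. He
also explained why this falls short of a guarantee for training. The parameters
may diverge, approximate stationary points far from the origin can be poor, and
regularizing the norm can create bad local minima. His guarantee for stochastic
gradient descent (SGD) is therefore for a different network, in which the skip
connection bypasses the shared output layer.

In this paper, we keep the network in \eqref{eq:net}, and treat its training as
an approximation algorithm. We initialize $\bw$ and $V$ at zero, as in the Fixup
scheme of \citet{zhang2019fixup}, and let $\theta$ start anywhere. The network
then begins with the loss of the zero predictor, and deleting the branch would
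let gradient flow close the entire gap to the best linear predictor. \emph{What
fraction of this gap can a branch keep open forever?}

One might expect the answer to be $0$, in view of the benign landscape, or $1$,
since the branch is arbitrary. It is neither. Writing $F$ for the loss of the
network and $F_{lin}$ for that of a linear predictor, we show that gradient flow
always satisfies
\[
\lim_{t\to\infty}F(t)-\inf_{\bw}F_{lin}(\bw)~\leq~
e^{-4\pi}\left(F_{lin}(\zero)-\inf_{\bw}F_{lin}(\bw)\right)
\]
(when the infimum is finite), and that no smaller constant works. So a residual
branch can do permanent harm, but the harm is limited to about $3.5$ parts per
million of what a linear predictor gains. For least squares with noiseless
linear labels, the sharp constant is $e^{-8\pi}$.

We set up the problem in \secref{sec:setting}. \secref{sec:upper} states the
upper bound with a finite-time rate, and \secref{sec:lower} states the matching
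lower bound and shows that the initialization matters. \secref{sec:sgd} treats
SGD. The proofs are collected in \secref{sec:proofs}.

\subsection*{Related Work}

The closest work is \citet{shamir2018resnets}. His landscape theorem was
extended to vector-valued outputs by \citet{kawaguchi2019depth}, and to several
residual units, under geometric conditions, by \citet{yun2019deep}. More
recently, \citet{zimmermann2026removing} showed that a linear skip connection
removes spurious minima in a teacher-student model with planar features. These
extensions concern critical points, and our lower bound shows that a benign
landscape of this kind does not determine the outcome of training.

Trajectory analyses of residual networks usually reach stronger conclusions
under stronger assumptions, such as linear branches
\citep{bartlett2018gradient,wu2019global,zhang2026global}, very wide layers
\citep{du2019gradient,allen2019resnet}, or linearly independent inputs
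\citep{macdonald2023skip}. In particular, \citet{wu2019global} prove global
convergence for deep linear residual networks from zero initialization, and
leave the nonlinear case open. Divergence to a suboptimal loss from an open set
of initializations is known in other models (see \citet{lau2026divergence} and
references therein). We know of no earlier training guarantee for \eqref{eq:net}
from zero initialization which covers arbitrary branches and data, nor of a
sharp bound on the cost of divergence.

Our proof borrows several ideas. Playing the inner product with a comparator
against the norm of the weights is the Perceptron argument of
\citet{novikoff1962convergence}, which was adapted to two-layer networks by
\citet{brutzkus2018sgd} and \citet{frei2021provable}. The indefinite quadratic
form in \lemref{lem:weights} is the one behind the balancedness laws of
\citet{saxe2014exact} and \citet{du2018algorithmic}, although the skip connection
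breaks those laws. Finally, interpreting a non-integrable term as an area is
classical in control theory \citep{montgomery2002tour}.

\section{Setting and Preliminaries}\label{sec:setting}

Vectors are written in bold, and $\be_i$ is the $i$-th standard basis vector.
The norm $\norm{\cdot}$ is Euclidean for vectors and Frobenius for matrices, and
$s_{\min}$ is the smallest singular value. A dot denotes a time derivative, and
``smooth'' means $C^\infty$. Statements about derivatives of Lipschitz functions
are meant almost everywhere.

Let $\bx,\bw\in\reals^d$, $f_\theta(\bx)\in\reals^k$ and
$V\in\reals^{d\times k}$, and write $\bz=(\bw,V)$. With
$p=\bw^\top(\bx+Vf_\theta(\bx))$ denoting the prediction, define
\[
F(\bw,V,\theta)=\E_{\bx,y}[\ell(p;y)]~,\qquad
F_{lin}(\bw)=\E_{\bx,y}[\ell(\bw^\top\bx;y)]~.
\]

\begin{assumption}\label{ass:main}
The loss $\ell(p;y)$ is convex and differentiable in $p$. The vectors
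$\ba=\E[\ell'(p;y)\bx]$ and $\br=\E[\ell'(p;y)f_\theta(\bx)]$ are continuous in
$(\bw,V,\theta)$, and $F$ is finite and can be differentiated in $\bz$ under the
expectation, so that
\begin{equation}\label{eq:grad}
\nabla_{\bw}F=\ba+V\br~,\qquad \nabla_VF=\bw\br^\top~.
\end{equation}
\end{assumption}

We make this assumption throughout. On a finite training set, its second part
holds whenever $f_\theta(\bx)$ is continuous in $\theta$. The following
definition asks only that the motion of $\theta$ does not increase the loss.

\begin{definition}[Descent trajectory]
A continuous curve $(\bz(t),\theta(t))$ is a \emph{descent trajectory} if
$\dot\bz=-\nabla_{\bz}F$, and $F$ is absolutely continuous along the curve with
$\dot F\leq-\norm{\dot\bz}^2$. It is \emph{zero-initialized} if $\bz(0)=\zero$.
\end{definition}

Gradient flow on all parameters is a descent trajectory, and remains one under
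any learning rate or positive semidefinite preconditioner for $\theta$.

We fix a comparator $\bw^*$ which is better than the zero predictor, and let
\[
R=\norm{\bw^*}~,\qquad \gamma=F-F_{lin}(\bw^*)~,\qquad
\Delta=F_{lin}(\zero)-F_{lin}(\bw^*)>0~.
\]
Thus $\gamma$ is the current gap, and $\Delta$ is its value when $\bz=\zero$. We
use the term \emph{noiseless least squares} for the case
$\ell(p;y)=\frac12(p-y)^2$ and $y=\bx^\top\bw^*$. We set $\kappa=2$ in that
case, and $\kappa=1$ otherwise. With $b=-\ba^\top\bw^*$, we have
\begin{equation}\label{eq:convex}
b+\bw^\top\nabla_{\bw}F~=~\E\left[\ell'(p;y)(p-\bx^\top\bw^*)\right]
~\geq~\kappa\gamma~,
\end{equation}
by convexity if $\kappa=1$, and with equality if $\kappa=2$.

\section{Near-Competitiveness with Linear Predictors}\label{sec:upper}

Our main positive result is the following.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that for every zero-initialized descent
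trajectory on $[0,T]$, and every $\epsilon\in(0,4\pi)$,
\[
\gamma(T)~\leq~\max\left\{e^{-\kappa(4\pi-\epsilon)}\Delta~,~
\frac{CR^2}{\epsilon^2T}\right\}.
\]
\end{theorem}

The bound involves neither the dimensions $d,k$ nor any norm or Lipschitz
constant of the branch. Gradient flow on $F_{lin}$ itself has the standard
guarantee $R^2/(2T)$, so for fixed $\epsilon$ the network obeys the same bound up
to a constant, until its gap has shrunk by the factor
$e^{-\kappa(4\pi-\epsilon)}$. We have not tried to optimize $C$. Letting
$T\to\infty$ and $\epsilon\to0$, and optimizing over $\bw^*$, gives:

\begin{corollary}\label{cor:limit}
Every zero-initialized descent trajectory on $[0,\infty)$ satisfies
\[
\lim_{t\to\infty}F~\leq~(1-e^{-4\pi})\inf_{\bw}F_{lin}(\bw)
+e^{-4\pi}F_{lin}(\zero)~.
\]
\end{corollary}

To see where $4\pi$ comes from, note that \eqref{eq:convex} gives
$b\geq\gamma+\frac{d}{dt}\frac12\norm{\bw}^2$ along the trajectory. Without a
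branch we have $\bw(T)^\top\bw^*=\int_0^Tb$, the norm term telescopes, and the
standard guarantee follows. With a branch, this identity becomes
$\bw(T)^\top\bw^*=\int_0^T\chi b$ for a weight $\chi(t)\geq1$. The norm term no
longer telescopes: It contributes negatively if $\norm{\bw}$ grows while $\chi$ is
small and shrinks while $\chi$ is large. We show that up to a boundary term, this
contribution is the area enclosed by a certain planar curve, whose length is
controlled by the decrease of $\log\gamma$. By the isoperimetric inequality, the
area cannot cancel the progress term $\int\chi\gamma$ in the long run unless
$\log\gamma$ drops by $4\pi$.

There are two simple cases in which no gap remains at all.

\begin{proposition}\label{prop:exact}
Suppose either that $d=1$, or that $\ell(p;y)$ is a nonincreasing function of
$yp$ and $y\,\bx^\top\bw^*\geq0$ almost surely (as for the logistic loss on data
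separated by $\bw^*$). Then every zero-initialized descent trajectory satisfies
$\gamma(T)\leq R^2/T$.
\end{proposition}

\section{Tightness and the Effect of Initialization}\label{sec:lower}

A constant as small as $e^{-4\pi}$ may look like a loose estimate of zero. The
next theorem shows that it is exact, as soon as $d\geq2$. We use losses
$\ell(p;y)=\phi(p-y)$, where
\begin{equation}\label{eq:losses}
\phi(q)=\sqrt{q^2+\delta^2}-\delta~~~\text{if }\kappa=1~,\qquad
\phi(q)=\tfrac12q^2~~~\text{if }\kappa=2~.
\end{equation}
The first is the usual smoothing of the absolute loss.

\begin{theorem}\label{thm:lower}
Fix $d=k\geq2$, $\epsilon>0$ and $\kappa\in\{1,2\}$. There exist a loss as in
\eqref{eq:losses}, a training set of $d+1$ points with labels $y=\bx^\top\bw^*$,
and a branch $f_\theta(\bx)$ which is affine in $\bx$ and smooth in a single
parameter $\theta\in\reals$, with the following property: From every initial
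point in some neighborhood of $(\bw,V,\theta)=(\zero,\zero,0)$, gradient flow on
all parameters satisfies
\[
F(t)~\geq~e^{-\kappa(4\pi+\epsilon)}\Delta~>~0~=~F_{lin}(\bw^*)
\qquad\text{for all }t\geq0~.
\]
\end{theorem}

Together, \thmref{thm:upper} and \thmref{thm:lower} show that the supremum of
$\lim_t\gamma(t)/\Delta$ is exactly $e^{-4\pi}$ over all problems, and exactly
$e^{-8\pi}$ over noiseless least squares problems. The objective in
\thmref{thm:lower} is smooth, so by Corollary 1 of \citet{shamir2018resnets},
all of its local minima have zero loss. The trajectory does not approach any of
them. It first goes once around the circle which is extremal for the
isoperimetric inequality. Then the branch grows without bound, and $\bw$ tends to
zero to compensate, which switches off the skip connection.

The upper bound does depend on the initialization. The next example, a variant
of Example 1 of \citet{shamir2018resnets}, shows that arbitrarily small output
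weights of the wrong sign can lose almost the whole gap, if the branch is large
enough.

\begin{example}\label{ex:init}
Let $d=k=1$, and sum the squared loss over the points $(x,y)=(0,0)$ and $(1,1)$.
Take a fixed branch with $f(0)=\Lambda\psi$ and $f(1)=\Lambda$. Then
$\Delta=\frac12$ for $w^*=1$, and with $c=\Lambda Vw$,
\[
F=\frac12(w+c-1)^2+\frac12\psi^2c^2~,\qquad
\min_cF=\frac{(1-w)^2}{2}\cdot\frac{\psi^2}{1+\psi^2}~.
\]
Start at $(w,V)=(-w_0,0)$, for any $w_0>0$ such that
$(1+2w_0)^2\psi^2<1+\psi^2$. In the region where $F\geq\frac12$ and
$-2w_0\leq w\leq-w_0/2$, the quantity $|\partial F/\partial c|$ is bounded away
from zero, so $\norm{\nabla F}=\Omega(\Lambda)$. Gradient flow therefore travels
a distance $\Ocal(1/\Lambda)$ in this region, and for large $\Lambda$ it reaches
$F<\frac12$ while $w<0$. Since $F=\frac12$ whenever $w=0$, the sign of $w$ never
changes. Hence $F\geq\frac{\psi^2}{1+\psi^2}\Delta$ forever, and this tends to
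$\Delta$ as $\psi\to\infty$.
\end{example}

\begin{remark}[Scope]
The branch in \thmref{thm:lower} is built for the purpose. It shows what can be
proved for arbitrary branches, which is the generality of the landscape
theorems, but a particular family such as ReLU networks may admit a better
ratio. We leave this open, along with the ratios for vector-valued outputs and
for several residual units.
\end{remark}

\section{SGD on the Unmodified Architecture}\label{sec:sgd}

The argument behind \thmref{thm:upper} tolerates errors in the dynamics, so it
also applies in discrete time. Write $\xi=(\bw,V,\theta)$, and consider the
iteration $\xi_{t+1}=\xi_t-\eta\bg_t$, where $\bg_t$ is a stochastic gradient
whose expectation given the past is $\nabla F(\xi_t)$.

\begin{theorem}\label{thm:sgd}
There are universal constants $C_1,C_2$ for which the following holds. Let
$\epsilon,\delta\in(0,1)$, let $\xi^\circ=(\zero,\zero,\theta_0)$ for any
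$\theta_0$, and let $\Bcal$ be the ball of radius $C_1R/\epsilon$ around
$\xi^\circ$. Suppose that on $\Bcal$,
\begin{itemize}
\item $F$ is differentiable, with a $\mu_1$-Lipschitz gradient;
\item the gradient and the stochastic gradients have norm at most $l$.
\end{itemize}
Then there is $N=\emph{poly}(R,l,\mu_1,1/\Delta,1/\epsilon)$ such that if
$\norm{\xi_0-\xi^\circ}\leq1/N$ and $\eta\leq1/(N\log(2/\delta))$, then with
probability at least $1-\delta$, some
$t\leq T:=\lceil C_2R^2/(\epsilon^2\Delta\eta)\rceil$ satisfies
\[
F(\xi_t)~\leq~F_{lin}(\bw^*)+(e^{-4\pi}+\epsilon)\Delta~.
\]
\end{theorem}

We do not assume that the iterates are bounded. The proof shows that they stay in
$\Bcal$ until the target is reached. The theorem also covers small random
initializations, and by Example \ref{ex:init} their permitted size has to depend
on the branch. The constant $e^{-4\pi}$ cannot be lowered in this statement
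either: As $\eta\to0$, the time horizon $\eta T$ stays bounded, so gradient
descent converges on it to the flow of \thmref{thm:lower}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of \thmref{thm:upper}}

Given a curve $(\bw(t),V(t))$, we write
\[
\omega=\norm{\bw}~,\qquad\alpha=\bw^\top\bw^*~,\qquad\bv=V^\top\bw^*~.
\]
Along a descent trajectory, \eqref{eq:grad} and \eqref{eq:convex} give
\begin{equation}\label{eq:system}
\dot\alpha=b-\bv^\top\br~,\qquad\dot\bv=-\alpha\br~,\qquad
b\geq\kappa\gamma+\omega\dot\omega~.
\end{equation}
The first lemma constructs the weight $\chi$. It allows an error in the equation
for $\bv$, which we will need for SGD.

\begin{lemma}\label{lem:weights}
Let $\alpha,\bv$ be Lipschitz on $[0,T]$ and vanish at $0$, and let $\br$ be
continuous. There is a $C^1$ function $\chi\geq1$ with $\chi(T)=1$ and
$|\dot\chi|\leq\norm{\br}\chi$, such that
\[
\alpha(T)~\geq~\int_0^T\chi\cdot\left(\dot\alpha+\bv^\top\br
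-\norm{\dot\bv+\alpha\br}\right)dt~.
\]
\end{lemma}

\begin{proof}
Solve the linear system $\dot\chi=-\bpsi^\top\br$, $\dot\bpsi=-\chi\br$ backwards
from $\chi(T)=1$, $\bpsi(T)=\zero$. The quantity $\chi^2-\norm{\bpsi}^2$ has zero
derivative, so it equals $1$. By continuity, $\chi\geq1$ and
$\norm{\bpsi}\leq\chi$, whence $|\dot\chi|\leq\norm{\br}\chi$. It remains to
integrate the identity
\[
\frac{d}{dt}\left(\chi\alpha-\bpsi^\top\bv\right)
=\chi\left(\dot\alpha+\bv^\top\br\right)-\bpsi^\top\left(\dot\bv+\alpha\br\right).
\qedhere
\]
\end{proof}

For the second lemma, we use the isoperimetric inequality in Hurwitz's form (see
\citet[Sec.~1]{osserman1978isoperimetric}): A closed Lipschitz curve $\zeta$ in
$\mathbb{C}$, not necessarily simple, has signed area
$\frac12\oint\mathrm{Im}(\bar\zeta\,d\zeta)$ at most $1/(4\pi)$ times its squared
length.

\begin{lemma}\label{lem:iso}
Let $\omega\geq0$ and $\rho$ be Lipschitz on $[0,T]$, with $\omega(0)=0$ and
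$\rho(T)=0$. Then
\[
-\int_0^Te^{\rho}\omega\dot\omega\,dt~\leq~\frac{L^2+2L\omega(T)}{4\pi}~,
\qquad\text{where}\quad
L=\int_0^Te^{\rho/2}\sqrt{\dot\omega^2+\omega^2\dot\rho^2}\,dt~.
\]
\end{lemma}

\begin{proof}
Define the planar curve
\[
\zeta~=~\sqrt{4/5}\,\exp\left((1-\tfrac{i}{2})(\log\omega+i\rho)\right),
\]
with $\zeta=0$ where $\omega=0$. It is Lipschitz, because
$\omega\mapsto\omega^{1-i/2}$ is, and $|\zeta|^2=\frac45e^\rho\omega^2$. Where
$\omega>0$,
\[
\frac{\dot\zeta}{\zeta}
=\left(1-\frac i2\right)\left(\frac{\dot\omega}{\omega}+i\dot\rho\right)
=\left(\frac{\dot\omega}{\omega}+\frac{\dot\rho}{2}\right)
+i\left(\dot\rho-\frac{\dot\omega}{2\omega}\right).
\]
Consequently,
\[
|\dot\zeta|^2=e^\rho\left(\dot\omega^2+\omega^2\dot\rho^2\right)
\qquad\text{and}\qquad
\mathrm{Re}(\bar\zeta\dot\zeta)-\tfrac12\mathrm{Im}(\bar\zeta\dot\zeta)
=e^\rho\omega\dot\omega~.
\]
Both identities also hold almost everywhere on $\{\omega=0\}$, where
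$\dot\omega$ and $\dot\zeta$ vanish almost everywhere. So $\zeta$ starts at the
origin and has length $L$. Close it by the segment from $\zeta(T)$ to the origin,
on which $\mathrm{Im}(\bar\zeta\,d\zeta)=0$. The isoperimetric inequality gives
\[
-\int_0^Te^\rho\omega\dot\omega
~=~\frac12\int_0^T\mathrm{Im}(\bar\zeta\dot\zeta)-\frac{|\zeta(T)|^2}{2}
~\leq~\frac{(L+|\zeta(T)|)^2}{4\pi}-\frac{|\zeta(T)|^2}{2}~,
\]
and the claim follows from $|\zeta(T)|\leq\omega(T)$.
\end{proof}

The two lemmas combine into the following key estimate, in which $\Gamma$ plays
the role of the gap and $\sigma$ that of the speed.

\begin{lemma}\label{lem:key}
Let $(\bw,V)$ be a Lipschitz curve on $[0,T]$ starting at zero, and let $\br$,
$\Gamma>0$ and $\sigma\geq0$ be continuous. Suppose that
\begin{equation}\label{eq:keyhyp}
\dot\alpha+\bv^\top\br-\norm{\dot\bv+\alpha\br}\geq\Gamma+\omega\dot\omega~,
\qquad\norm{\dot\bw}^2+\omega^2\norm{\br}^2\leq\sigma^2~,
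\qquad\norm{\dot\bv}\leq R\sigma~.
\end{equation}
If $\int_0^T\sigma^2/\Gamma\leq4\pi-\epsilon$ for some $\epsilon\in(0,4\pi)$, then
$\int_0^T\Gamma\leq CR^2/\epsilon^2$, where $C=2(80\pi)^2$.
\end{lemma}

\begin{proof}
We first find a late time at which $\omega$ is small. Let
$\tau(t)=\int_0^t\Gamma$ and $P(t)=\int_0^t\sigma$. Then $\omega\leq P$ and
$\norm{\bv}\leq RP$, and $P(T)^2\leq4\pi\tau(T)$ by Cauchy-Schwarz. Multiplying the
first inequality in \eqref{eq:keyhyp} by $\omega$, we get
\[
\omega\Gamma+\omega^2\dot\omega~\leq~R\omega\norm{\dot\bw}
+\norm{\bv}\,\omega\norm{\br}~\leq~\sqrt2\,RP\sigma~.
\]
Integrating gives $\int_0^T\omega\Gamma\leq RP(T)^2/\sqrt2\leq9R\tau(T)$. Hence
there is a time $T'\leq T$ with $\tau(T')\geq\tau(T)/2$ and $\omega(T')\leq18R$.

Apply \lemref{lem:weights} on $[0,T']$, and let
$I=\int_0^{T'}\chi\Gamma\geq\tau(T)/2$. Then apply \lemref{lem:iso} on $[0,T']$
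with $\rho=\log\chi$. Since $|\dot\omega|\leq\norm{\dot\bw}$ and
$|\dot\rho|\leq\norm{\br}$, Cauchy-Schwarz gives
\[
L~\leq~\int_0^{T'}\sqrt\chi\,\sigma~\leq~\sqrt{(4\pi-\epsilon)I}~.
\]
Therefore,
\[
18R^2~\geq~\alpha(T')~\geq~I+\int_0^{T'}\chi\omega\dot\omega
~\geq~I-\frac{L^2+36RL}{4\pi}~\geq~\frac{\epsilon}{4\pi}I-11R\sqrt I~.
\]
So either $\sqrt I\leq2R$, or $\frac{\epsilon}{4\pi}I\leq20R\sqrt I$. In both
cases $\sqrt I\leq80\pi R/\epsilon$, and $\tau(T)\leq2I$ completes the proof.
\end{proof}

To prove the theorem, suppose that $\gamma(T)>e^{-\kappa(4\pi-\epsilon)}\Delta$.
As $\gamma$ is nonincreasing, it is positive on $[0,T]$. By \eqref{eq:system} and
$\norm{\dot V}=\omega\norm{\br}$, the conditions in \eqref{eq:keyhyp} hold with
$\Gamma=\kappa\gamma$ and $\sigma=\norm{\dot\bz}$. Moreover,
\[
\int_0^T\frac{\sigma^2}{\Gamma}~\leq~\int_0^T\frac{-\dot\gamma}{\kappa\gamma}
~=~\frac1\kappa\log\frac{\Delta}{\gamma(T)}~<~4\pi-\epsilon~.
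\]
\lemref{lem:key} now gives $T\gamma(T)\leq\int_0^T\Gamma\leq CR^2/\epsilon^2$.

\subsection{Proof of Proposition \ref{prop:exact}}

We may assume that $\gamma>0$ on $[0,T]$. In the classification case,
$b=-\E[\ell'(p;y)\bx^\top\bw^*]\geq0$ everywhere. By \eqref{eq:system} and
\lemref{lem:weights},
\[
\int_0^T\gamma+\frac{\omega(T)^2}{2}~\leq~\int_0^Tb~\leq~\int_0^T\chi b
~\leq~\alpha(T)~\leq~R\omega(T)~,
\]
so $T\gamma(T)\leq R^2/2$.

If $d=1$, assume by symmetry that $w^*=R$. Then $\dot w(0)=b(0)/R>0$. As long as
$w>0$, \eqref{eq:system} gives
$\frac{d}{dt}\frac12(\alpha^2-\norm{\bv}^2)=\alpha b\geq Rw(\gamma+w\dot w)$.
With $A(t)=\int_0^tw\gamma$, this integrates to $Rw^2/2\geq A+w^3/3$. Hence $w$
never returns to zero, $w\geq\sqrt{2A/R}$, and $A\leq R^3/6$. It follows that
$\gamma=\dot A/w\leq\frac{d}{dt}\sqrt{2RA}$, so $T\gamma(T)\leq R^2/\sqrt3$.

\subsection{Proof of \thmref{thm:lower}}

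We take $\bw^*=\be_1$ and the training points
\[
\bx_0=\zero~,\qquad\bx_1=\be_1~,\qquad\bx_i=M\be_i\quad(2\leq i\leq d)~,
\]
where $M$ will be large. We sum the loss over the points, which differs from
averaging only by a rescaling of $F$ and of time. Then
$\Delta=\phi(1)\leq1/\kappa$.

Let $X$ and $\Phi$ be the $(d+1)\times d$ matrices with rows $\bx_i^\top$ and
$f_\theta(\bx_i)^\top$, indexed from $0$, and let $\by=X\be_1$. The points are
affinely independent, so every smooth curve $\theta\mapsto\Phi(\theta)$ comes from
a branch which is affine in $\bx$. We therefore regard $F$ as a function of
$(\bz,\Phi)$:
\[
\bu=V^\top\bw~,\quad\bq=X\bw+\Phi\bu-\by~,\quad F=\sum_{i=0}^d\phi(q_i)~,\quad
\bg=\phi'(\bq)~,\quad\ba=X^\top\bg~,\quad\br=\Phi^\top\bg~.
\]
For smooth $\Phi(\theta)$, gradient flow exists for all time, since $F\geq0$
bounds the distance traveled by time $t$ by $\sqrt{tF(0)}$.

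The plan is to choose the trajectory first and the branch afterwards. A prime on
a function of $s$ denotes $d/ds$. A piecewise smooth function is one which is
smooth on each of finitely many closed intervals, and it may jump unless we say
otherwise. Conditions on such functions are imposed on every closed piece, so
strict inequalities hold with a uniform margin.

\subsubsection*{Paths which gradient flow can follow}

Call a continuous, piecewise smooth path $(\bz(s),\Phi(s))$ \emph{admissible} if
for some piecewise smooth $\mu\geq0$,
\[
\bz'=-\mu\nabla_{\bz}F\qquad\text{and}\qquad
\Pi:=-\langle\nabla_\Phi F,\Phi'\rangle>0~.
\]
Admissible paths can be concatenated, and $F$ strictly decreases along them.

\begin{lemma}\label{lem:realize}
Let $\Phi(s)$ be continuous on $\reals$ and smooth outside a finite subset of
$(s_-,s_+)$, and let $(\bz,\Phi)$ be admissible on $[s_-,s_+]$. For every
neighborhood $\Ucal$ of $\bz(s_+)$, there are a smooth curve $\hat\Phi$ and
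$\theta_+>s_-$ such that:
\begin{itemize}
\item $\hat\Phi(\theta)=\Phi(\theta)$ for $\theta\leq s_-$, and
$\hat\Phi(\theta_++\vartheta)=\Phi(s_++\vartheta)$ for $\vartheta\geq0$.
\item Gradient flow on $F(\bz,\hat\Phi(\theta))$ from $(\bz(s_-),s_-)$ reaches
$\Ucal\times\{\theta_+\}$, with $\dot\theta>0$ on arrival.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K_j$ be a nonnegative mollifier supported on $[-1/j,1/j]$. Fix a smooth
cutoff $0\leq\beta\leq1$, compactly supported in $(s_-,s_+)$ and equal to $1$ near
the corners of $\Phi$, and let $\Phi_j=\Phi+\beta\cdot(K_j*\Phi-\Phi)$. Then
$\Phi_j$ is smooth, $\Phi_j\to\Phi$ uniformly, and $\Phi_j'\to\Phi'$ almost
everywhere. Up to a uniform $o(1)$, $\Phi_j'(s)$ is an average of values of
$\Phi'$ within distance $1/j$ of $s$. Hence for large $j$, the function
\[
\Pi_j(\hat\bz,s)=-\langle\nabla_\Phi F(\hat\bz,\Phi_j(s)),\Phi_j'(s)\rangle
\]
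is at least $\frac12\min\Pi$ on a fixed tube around the graph of $\bz$ over
$[s_-,s_+]$.

Choose smooth, positive, uniformly bounded functions $m_j$ which equal $1$
outside $(s_-,s_+)$ and tend to $\mu\Pi$ almost everywhere inside. Reparameterize
by $\theta=s_-+\int_{s_-}^s\sqrt{m_j}$, and set $\hat\Phi(\theta)=\Phi_j(s)$. In the
coordinates $(\hat\bz,s)$, gradient flow has $\dot s=\Pi_j/m_j$, which is bounded
below by a positive constant on the tube. Its orbits there solve
\[
\frac{d\hat\bz}{ds}=-\frac{m_j(s)}{\Pi_j(\hat\bz,s)}\,
\nabla_{\bz}F(\hat\bz,\Phi_j(s))~.
\]
The right-hand side is bounded and Lipschitz in $\hat\bz$, uniformly in $j$ and
$s$. At $\hat\bz=\bz(s)$ it converges to $\bz'(s)$ almost everywhere, hence in
$L^1$. By Gr\"onwall's inequality, the solution starting from $\bz(s_-)$ stays in
the tube for large $j$ and converges uniformly to $\bz$.
\end{proof}

The next lemma lets us replace the features by any better ones, without moving
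$\bz$.

\begin{lemma}\label{lem:switch}
If $\bu\neq\zero$ and $F(\bz,\Phi_0)>F(\bz,\Phi_1)>0$, then an admissible path with
constant $\bz$ leads from $(\bz,\Phi_0)$ to $(\bz,\Phi_1)$.
\end{lemma}

\begin{proof}
The function $\sum_i\phi(q_i)$ increases from $0$ to $\infty$ along each ray, with
positive derivative. So $\bq\mapsto(\sum_i\phi(q_i),\bq/\norm{\bq})$ is a
diffeomorphism from $\reals^{d+1}\setminus\{\zero\}$ onto
$(0,\infty)\times\mathbb{S}^d$. The two residual vectors can thus be joined by a
smooth path $\bq(s)$, $s\in[0,1]$, along which the loss has negative derivative.
These are the residuals of
\[
\Phi(s)=\frac{(\bq(s)+\by-X\bw)\bu^\top}{\norm{\bu}^2}
+\left((1-s)\Phi_0+s\Phi_1\right)\left(I-\frac{\bu\bu^\top}{\norm{\bu}^2}\right),
\]
which gives an admissible path with $\mu=0$.
\end{proof}

\subsubsection*{The extremal loop}

We now construct a scalar model of the trajectory. On its middle piece, the curve
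$\zeta$ of \lemref{lem:iso} runs along the circle $\sqrt{4/5}\,e^{is}\sin s$. The
function $B$ will measure the decrease of $\frac1\kappa\log F$.

\begin{lemma}\label{lem:loop}
There are functions $\omega,\rho,h,B$ on an interval $[0,s_1]$, smooth on each of
$[0,1]$, $[1,s_1-1]$ and $[s_1-1,s_1]$, with $\omega,\rho$ continuous and $h>0$,
such that:
\begin{enumerate}
\item $\omega$ vanishes at $0$ and $s_1$, is positive in between, and is affine on
the two outer pieces. On the first piece, $\rho$ and $h$ are constant.
\item $B(0)>0$, $B$ jumps upwards at both breakpoints, $B(s_1)<4\pi+\epsilon$, and
\[
\omega'^2+\omega^2\rho'^2<hB'~,\qquad|h+\omega\omega'|<he^B~.
\]
\item The solution of $\alpha'=h+\omega\omega'+v\rho'$, $v'=\alpha\rho'$ with
$\alpha(0)=v(0)=0$ has $\alpha(s_1)=0$ and $v(s_1)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\epsilon_0=\epsilon/12$ and $c=4+\epsilon_0$. We work on
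$[\iota-1,\pi-\iota+1]$ for a small $\iota>0$, and translate at the end. On the
middle piece $[\iota,\pi-\iota]$, let
\[
\omega=(\sin s)^{4/5}e^{-2s/5}~,\qquad e^\rho=(\sin s)^{2/5}e^{4s/5}~,\qquad
h=\frac{4}{5c}e^{-\rho}~.
\]
Here $e^\rho\omega^2=\sin^2s$, $\omega'/\omega=\frac45\cot s-\frac25$ and
$\rho'=\frac25\cot s+\frac45$. Therefore
\begin{equation}\label{eq:middle}
\omega'^2+\omega^2\rho'^2=ch~,\qquad
\frac{\omega\omega'}{h}=c\sin s\left(\cos s-\frac12\sin s\right).
\end{equation}
On each outer piece, extend $\omega$ affinely to the value $0$, and let
$h=|\omega'|$. Keep $\rho$ constant on the first piece. On the last piece, extend
it affinely to a terminal value $\varrho\in[-K,K]$, where $K$ depends only on $c$
and is chosen below. On the outer pieces, uniformly in $\varrho$,
\begin{equation}\label{eq:outer}
\omega\leq h=\Theta(\iota^{4/5})~,\qquad|\rho'|=\Ocal(\log(1/\iota))~,\qquad
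e^{\pm\rho}=\Ocal(\iota^{-2/5})~.
\end{equation}
The first claim holds by construction.

For the second, let $B$ start at $\epsilon_0$ and jump by $\epsilon_0$ at each
breakpoint, with slope $\epsilon_0$ on the outer pieces and $c+\epsilon_0$ on the
middle one. Its final value is at most
$5\epsilon_0+(4+2\epsilon_0)\pi<4\pi+\epsilon$. On the outer pieces, both
inequalities follow from \eqref{eq:outer} for small $\iota$. On the middle piece,
the first follows from \eqref{eq:middle}. For the other, note that
$|\sin s(\cos s-\frac12\sin s)|\leq s$, since the left-hand side is at most
$\sin s$ on $[0,\pi/2]$ and at most $3/2$ everywhere. Thus
$|h+\omega\omega'|/h\leq1+cs\leq e^{cs}$, and
$B(s)\geq3\epsilon_0+c(s-\iota)>cs$ for small $\iota$.

For the third claim, let $P_\pm=\int e^{\pm\rho}(h+\omega\omega')$ over the whole
interval. Since $(\alpha\pm v)'=h+\omega\omega'\pm(\alpha\pm v)\rho'$, the terminal
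values satisfy
\[
2\alpha=e^{\varrho}P_-+e^{-\varrho}P_+~,\qquad
2v=e^{\varrho}P_--e^{-\varrho}P_+~.
\]
By \eqref{eq:outer}, the outer pieces contribute $\Ocal(\iota^{2/5})$ to $P_\pm$. So
as $\iota\to0$, uniformly in $\varrho$,
\[
P_+~\to~\int_0^\pi\left(\frac{4}{5c}+\frac45\sin s\cos s-\frac25\sin^2s\right)ds
~=~\frac\pi5\left(\frac4c-1\right)~<~0~.
\]
On the other hand, $P_-$ has a finite positive limit. Indeed, $e^{-\rho}h$ is
positive and integrable on $(0,\pi)$. Also, the function
$Y=e^{-\rho}\omega^2=(\sin s)^{6/5}e^{-8s/5}$ satisfies
$e^{-\rho}\omega\omega'=\frac23(Y'+Y)$, whose integral over $(0,\pi)$ is
$\frac23\int_0^\pi Y>0$. Hence we can fix $K$ so that for all small $\iota$, the
terminal value of $\alpha$ is negative at $\varrho=-K$ and positive at
$\varrho=K$. By continuity it vanishes for some $\varrho$, and the terminal value of
$v$ is positive because $P_+<0<P_-$.
\end{proof}

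\subsubsection*{The trap}

The loop will bring $\bw$ back to zero, with $V$ invertible. We now show that a
growing branch can hold the flow near such a point. For
$\psi_0,\psi_1,\Lambda>0$, an orthogonal matrix $Q$, and $\vartheta>-1$, define
\[
\psi(\vartheta)=\psi_0+\frac{\psi_1}{1+\vartheta}~,\qquad
G(\vartheta)=\begin{pmatrix}\psi(\vartheta)\be_1^\top\\I\end{pmatrix},\qquad
\Psi(\vartheta)=\Lambda(1+\vartheta^4)\,G(\vartheta)\,Q~.
\]
Also, let $J(\psi)=\min_{c\in\reals}\{\phi(c-1)+\phi(\psi c)\}$. The minimum is
attained in $[0,1]$, so $J$ is continuous. It is nondecreasing on $[0,\infty)$,
with $J(0)=0$ and $J(\psi)\to\phi(1)$ as $\psi\to\infty$.

\begin{lemma}\label{lem:trap}
Fix $\phi,M,\psi_0,\psi_1$, as well as $\varsigma>0$ and $F_1\in(0,\phi(1))$. For
all sufficiently large $\Lambda$ and every $Q$, the following holds. If gradient
flow on $F(\bz,\Psi(\vartheta))$ starts with $\vartheta=0$, $F<F_1$ and
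$s_{\min}(V)>2\varsigma$, then $\vartheta\geq0$ and $F\geq J(\psi_0)$ at all times.
\end{lemma}

\begin{proof}
Consider the maximal time interval on which $\vartheta\geq0$ and
$s_{\min}(V)\geq\varsigma$. Implied constants depend only on the fixed quantities.
Let $\bc=\Lambda(1+\vartheta^4)Q\bu$, so that
\[
\bq=X\bw+G\bc-\by~,\qquad
\norm{\bw}\leq\frac{\norm{\bc}}{\varsigma\Lambda(1+\vartheta^4)}~.
\]
Since $F<F_1$, the vectors $\bq,\bg,\ba$ are bounded, and
$\int\norm{\dot\bw}^2\leq F_1$. From
$\norm{\bc}\leq\norm{G\bc}\leq\Ocal(1+\norm{\bc}/\Lambda)$, we see that $\bc$ is
bounded for large $\Lambda$. Thus
$\norm{\bw}=\Ocal(\Lambda^{-1}(1+\vartheta)^{-4})$. Since
$\phi(c_1+w_1-1)<F_1<\phi(1)$, it follows that $c_1$ is bounded below by a positive
constant, and hence so is $g_0=\phi'(\psi c_1)$.

Using $\bg^\top G\bc=\bw^\top V\br=-\bw^\top(\dot\bw+\ba)$, we compute
\[
\dot\vartheta~=~-\bg^\top\frac{d\Psi}{d\vartheta}\bu
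~=~\frac{\psi_1c_1g_0}{(1+\vartheta)^2}
+\frac{4\vartheta^3}{1+\vartheta^4}\,\bw^\top(\dot\bw+\ba)~.
\]
This is positive when $\vartheta=0$, so the interval cannot end by $\vartheta$
becoming negative. Moreover,
\[
(1+\vartheta)^2\dot\vartheta~\geq~\Omega(1)
-\Ocal(\Lambda^{-1})\left(1+\norm{\dot\bw}^2\right).
\]
For large $\Lambda$, this integrates to $(1+\vartheta)^3=\Omega(1+t)$, and so
$\norm{\bw}=\Ocal(\Lambda^{-1}(1+t)^{-4/3})$. Since $V\br=-\dot\bw-\ba$,
\[
\int\norm{\dot V}~=~\int\norm{\bw}\norm{\br}
~\leq~\frac1\varsigma\int\norm{\bw}\left(\norm{\ba}+1+\norm{\dot\bw}^2\right)
~=~\Ocal(\Lambda^{-1})~.
\]
For large $\Lambda$ this is below $\varsigma/2$, so the interval is all of
$[0,\infty)$. Finally, $F\geq\phi(c_1+w_1-1)+\phi(\psi_0c_1)$, where $c_1$ is
bounded and $w_1\to0$. Hence $\lim F\geq J(\psi_0)$, and $F$ is nonincreasing.
\end{proof}

\subsubsection*{Assembling the branch}

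We now prove the theorem, choosing the remaining constants in the order in which
they appear.

\paragraph{Step 1: Leaving the origin.}
Near $\theta=0$ we use $\Phi(\theta)=(1+\theta)\by\be_1^\top$. Gradient flow from the
origin then moves only the coordinates $w_1,V_{11},\theta$, according to
\[
(\dot w_1,\dot V_{11},\dot\theta)
=-g_1\cdot\left(1+(1+\theta)V_{11}~,~(1+\theta)w_1~,~w_1V_{11}\right).
\]
Here $g_1<0$ as long as the prediction on $\bx_1$ is below $1$, so the initial part
of the orbit does not depend on $M$ or $\delta$. It contains points
$(w^\circ,v^\circ,\theta^\circ)$ arbitrarily close to the origin, with all three
coordinates positive and with $\dot\theta>0$ at all earlier positive times. The arc
on which $\theta\in[\theta^\circ/2,\theta^\circ]$, parameterized by $\theta$, is
admissible. We choose such a point at the end of the next step.

\paragraph{Step 2: The path of $(\bw,V)$.}
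Given piecewise smooth $\bw(s)$ and $\tilde\br(s)$ on $[0,s_1]$, with $\bw$
continuous, and an initial value $V(0)$, define a continuous $V$ and functions
$\tilde\ba,H$ by
\[
V'=-\bw\tilde\br^\top~,\qquad\tilde\ba=-\bw'-V\tilde\br~,\qquad
H=-\tilde a_1-\bw^\top\bw'~.
\]
We will arrange that, with $B$ from \lemref{lem:loop},
\begin{equation}\label{eq:open}
H>0~,\qquad|\tilde a_1|<He^B~,\qquad\norm{\bz'}^2<HB'~,
\end{equation}
and that
\begin{equation}\label{eq:ends}
\bz(0)=(w^\circ\be_1,v^\circ\be_1\be_1^\top)~,\quad
\bu\neq\zero\text{ on }[0,s_1)~,\quad\bw(s_1)=\zero~,\quad\det V(s_1)\neq0~.
\end{equation}
Using the functions of \lemref{lem:loop}, start with
$\bw=\lambda^2\alpha\be_1+\lambda\omega\be_2$, $\tilde\br=-\rho'\be_1$ and
$V(0)=\zero$. Then $V_{11}=\lambda^2v$, and
\[
\tilde a_1=-\lambda^2(h+\omega\omega')~,\quad H=\lambda^2h+\Ocal(\lambda^4)~,\quad
\norm{\bz'}^2=\lambda^2(\omega'^2+\omega^2\rho'^2)+\Ocal(\lambda^4)~.
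\]
So \eqref{eq:open} holds for small $\lambda>0$. As $\alpha$ is Lipschitz and vanishes
at both ends, $|\alpha|=\Ocal(\omega)$, and we may also assume $|w_1|\leq w_2/4$. Fix
such a $\lambda$. We make three successive perturbations, each small enough to
preserve \eqref{eq:open}.

First, if $d>2$, let $w_3,\ldots,w_d$ be small smooth bumps with disjoint supports
inside the middle piece, keeping $\norm{\bw-w_2\be_2}\leq w_2/2$. Then
$\bw(s)^\top\bw(t)\geq\frac34w_2(s)w_2(t)$ for all $s,t$. The functions
$w_1,\ldots,w_d$ are now linearly independent, because on $[0,1]$ the first is a
polynomial of degree two, the second has degree one, and the others vanish.

Second, replace $\tilde\br$ by $-\rho'\be_1-\sum_{j\geq2}\beta_j(s)\be_j$, where the
$\beta_j$ are small positive smooth functions. The first column of $V(s_1)$ is
nonzero since $v(s_1)>0$, and for $j\geq2$ the $j$-th column is $\int\beta_j\bw$. By
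linear independence, the linear map $\beta\mapsto\int\beta\bw$ is onto $\reals^d$, so
it takes the set of small positive $\beta$ to a nonempty open set. We can therefore
choose the $\beta_j$ one at a time so that $V(s_1)$ is invertible. Moreover, for
$0<s<s_1$,
\[
u_2(s)=\int_0^s\beta_2(t)\,\bw(t)^\top\bw(s)\,dt
~\geq~\frac34w_2(s)\int_0^s\beta_2w_2~>~0~.
\]

Third, pick the point of Step 1 close to the origin, add
$w^\circ\max\{1-s,0\}\be_1$ to $\bw$, and set $V(0)=v^\circ\be_1\be_1^\top$. The matrix
$V(s_1)$ stays invertible, and $\bu(0)=w^\circ v^\circ\be_1\neq\zero$. We still have
$u_2>0$ on $(0,1]$, where all coordinates of $\bw$ are nonnegative. On $[1,s_1)$,
$u_2$ was $\Omega(w_2)$ and changes by $\Ocal(w^\circ w_2)$, so it stays positive. This
proves \eqref{eq:ends}. We also take the point close enough to the origin that its
prediction $p^\circ$ on $\bx_1$ satisfies $1-p^\circ>e^{-B(0)}$.

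\paragraph{Step 3: The residuals.}
Let $\Gamma=e^{-\kappa B}$ and $\nu=\Gamma/H$. We want residuals $\bq(s)$ for which
$\bg=\phi'(\bq)$ satisfies
\begin{equation}\label{eq:residuals}
X^\top\bg=\nu\tilde\ba~,\qquad\bg^\top\bq=\Gamma~.
\end{equation}
The first equation prescribes $g_1=\nu\tilde a_1$ and $g_i=\nu\tilde a_i/M$ for
$i\geq2$, and \eqref{eq:open} gives $|g_1|<\Gamma e^B$. We use $q_0>0$ to satisfy the
second.

If $\kappa=2$, then $g_1^2<\Gamma$, so $\sum_{i\geq1}g_i^2<\Gamma$ for large $M$. We take
$q_i=g_i$ for $i\geq1$ and $q_0=(\Gamma-\sum_{i\geq1}g_i^2)^{1/2}$. The loss is then
$F(s)=\Gamma/2$.

If $\kappa=1$, then $|g_i|<1$ for all $i\geq1$ when $M$ is large. We take
$q_i=\delta g_i/\sqrt{1-g_i^2}$ for $i\geq1$, and solve
\[
\frac{q_0^2}{\sqrt{q_0^2+\delta^2}}
=\Gamma-\delta\sum_{i\geq1}\frac{g_i^2}{\sqrt{1-g_i^2}}~.
\]
By the implicit function theorem, on each piece $q_0$ is smooth in $(s,\delta)$ up to
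$\delta=0$, where it equals $\Gamma$. Since $\phi(q_i)=\delta((1-g_i^2)^{-1/2}-1)$ for
$i\geq1$, the same is true of the loss $F(s)$.

In both cases, $F=\Gamma/\kappa+\Ocal(\delta)$ and $F'=-\Gamma B'+\Ocal(\delta)$, where
the error terms are absent if $\kappa=2$. By \eqref{eq:open} and the properties of
$B$, we can fix $\delta$ so that $F$ jumps downwards at both breakpoints, and
\begin{equation}\label{eq:loss}
F'<-\nu\norm{\bz'}^2~,\qquad F(0)<\phi(1-p^\circ)~,\qquad
F_1:=F(s_1)>e^{-\kappa(4\pi+\epsilon)}\Delta~.
\end{equation}
In particular, $F(s)$ is strictly decreasing and $F_1<\phi(1)$.

\paragraph{Step 4: The features.}
Let $\bn=\bq+\by-X\bw$. By \eqref{eq:residuals} and the definitions of $H$ and
$\tilde\ba$,
\[
\bg^\top\bn=\nu\left(H+\tilde a_1-\tilde\ba^\top\bw\right)
=-\nu\,\bw^\top(\bw'+\tilde\ba)=\nu\,\tilde\br^\top\bu~.
\]
On $[0,s_1)$, where $\bu$ and $\bg$ are nonzero, define
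\[
\Phi(s)=\frac{\bn\bu^\top}{\norm{\bu}^2}
+\frac{\nu\,\bg\tilde\br^\top}{\norm{\bg}^2}
\left(I-\frac{\bu\bu^\top}{\norm{\bu}^2}\right).
\]
Then $\Phi\bu=\bn$, so the residuals of $(\bz,\Phi)$ are indeed $\bq$, and the identity
above gives $\Phi^\top\bg=\nu\tilde\br$. By \eqref{eq:grad},
$\nabla_{\bz}F=-\nu\bz'$. The chain rule and \eqref{eq:loss} then give
$\Pi=-F'-\nu\norm{\bz'}^2>0$. Hence each piece of the path is admissible, provided we
stop the last one at some $s_2<s_1$. The loss drops from the end of the arc in Step 1
to the first piece, and between consecutive pieces, so \lemref{lem:switch} joins them
into one admissible path.

\paragraph{Step 5: Entering the trap.}
Choose $\psi_0,\psi_1>0$ such that
\[
e^{-\kappa(4\pi+\epsilon)}\Delta~<~J(\psi_0)~\leq~J(\psi_0+\psi_1)~<~F_1~.
\]
Let $c^*$ attain the minimum in $J(\psi_0+\psi_1)$, and note that $c^*>0$ because
$F_1<\phi(1)$. Let $\varsigma=s_{\min}(V(s_1))/3$. Given $s_2$, choose $\Lambda$ and $Q$
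so that $\Lambda Q\bu(s_2)=c^*\be_1$. As $s_2\to s_1$ we have $\bw(s_2)\to\zero$, so
$\Lambda\to\infty$ and $F(\bz(s_2),\Psi(0))\to J(\psi_0+\psi_1)$. Fix $s_2$ so close to
$s_1$ that \lemref{lem:trap} applies, and $\bz(s_2)$ lies in the open set
\[
\Ucal=\left\{\bz~:~F(\bz,\Psi(0))<F_1~,~s_{\min}(V)>2\varsigma\right\}.
\]
The derivative of $F(\bz(s_2),\Psi(\vartheta))$ at $\vartheta=0$ is
$-\psi_1c^*\phi'(\psi(0)c^*)<0$. So for small $\vartheta_0>0$, the path
$(\bz(s_2),\Psi(\vartheta))$ with $\vartheta\in[-\vartheta_0,0]$ is admissible, and its
loss lies in $(0,F_1)$. Since $F(s_2)>F_1$, \lemref{lem:switch} lets us append it to
the path of Step 4.

Parameterize the whole admissible path by an interval $[s_-,s_+]$, with
$s_-=\theta^\circ/2$. Extend its features to the left by $(1+s)\by\be_1^\top$ and to the
right by $\Psi(s-s_+)$. These formulas continue the first and last pieces, so all
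corners lie in $(s_-,s_+)$. Our branch is the curve $\hat\Phi$ given by
\lemref{lem:realize}. Gradient flow from the origin follows the orbit of Step 1 until
$\theta=s_-$, and later crosses the hyperplane $\{\theta=\theta_+\}$ transversally, at a
point with $\bz\in\Ucal$. By continuous dependence on initial conditions, every
trajectory starting near the origin also crosses it with $\bz\in\Ucal$. From then on,
$F\geq J(\psi_0)$ by \lemref{lem:trap}, and the same bound holds at earlier times by
monotonicity. This proves the theorem.

\subsection{Proof of \thmref{thm:sgd}}

As in the ODE method of stochastic approximation \citep{kushner1978stochastic}, we
subtract the accumulated noise from the iterates. We then apply \lemref{lem:key}
directly to the resulting curve, which avoids the exponential cost of comparing it with
an exact flow.

Let $C_1=8\sqrt C$ and $C_2=3e^{4\pi}C$, and set
\[
D=\frac{C_1R}{\epsilon}~,\qquad U_0=\frac{C_2R^2}{\epsilon^2\Delta}~,\qquad
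\gamma_*=e^{-4\pi+2\epsilon}\Delta~.
\]
Choose $\nu>0$ such that, with $\beta=3\mu_1\nu$,
\begin{equation}\label{eq:nu}
3\nu\leq\frac D2~,\quad3l\nu\leq\frac{\epsilon\Delta}{2}~,\quad
(2R+D)\beta\leq\frac{\epsilon\gamma_*}{8\pi}~,\quad
(3l\beta+\beta^2)U_0\leq\frac{\epsilon\gamma_*}{2}~.
\end{equation}
We require $\norm{\xi_0-\xi^\circ}\leq\nu$ and
$\eta\leq\min\{\nu/l,~U_0,~\nu^2/(16l^2U_0\log(2/\delta))\}$. By convexity,
$\Delta\leq R\norm{\nabla F_{lin}(\zero)}\leq Rl$, so $1/R\leq l/\Delta$ and
$\Delta/R^2\leq l^2/\Delta$. Hence a polynomial $N$ as in the theorem meets all of these
requirements.

Let $\bn_t=\eta\sum_{j<t}(\bg_j-\nabla F(\xi_j))$, stopped when the iterates first leave
$\Bcal$. This is a martingale with increments of norm at most $2\eta l$. By
\citet[Thm.~3.5]{pinelis1994optimum}, a Hilbert space martingale which starts at zero
and has $T$ increments of norm at most $c$ reaches norm $\nu$ with probability at most
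$2\exp(-\nu^2/(2Tc^2))$. As $\eta T\leq2U_0$, we have $\max_{t\leq T}\norm{\bn_t}\leq\nu$
with probability at least $1-\delta$. We assume this event from now on.

Define $\bar\xi(\eta t)=\xi^\circ-\eta\sum_{j<t}\nabla F(\xi_j)$, and interpolate
linearly. Below, all quantities such as $\gamma,\br,\alpha$ are evaluated along
$\bar\xi$. Let $U$ be the first time $u$ at which $\gamma=\gamma_*$, or
$\norm{\bar\xi(u)-\xi^\circ}=D/2$, or $u=U_0$. Since
$\xi_t=\bar\xi(\eta t)+(\xi_0-\xi^\circ)-\bn_t$, induction shows that $\xi_t\in\Bcal$
whenever $\eta t\leq U$, and that
$\norm{\bar\xi(u)-\xi_{\lfloor u/\eta\rfloor}}\leq3\nu$ for $u\leq U$. So on $[0,U]$, the
velocity of $\bar\xi$ differs from $-\nabla F(\bar\xi)$ by at most $\beta$.

By \eqref{eq:grad}, \eqref{eq:convex} and \eqref{eq:nu},
\[
\dot\alpha+\bv^\top\br-\norm{\dot\bv+\alpha\br}~\geq~b-2R\beta
~\geq~\gamma+\omega\dot\omega-(2R+D)\beta
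~\geq~\left(1-\frac{\epsilon}{8\pi}\right)\gamma+\omega\dot\omega~.
\]
Thus \eqref{eq:keyhyp} holds with $\Gamma=(1-\frac{\epsilon}{8\pi})\gamma$ and
$\sigma=\norm{\nabla F(\bar\xi)}+\beta$. Also,
$-\dot\gamma\geq\norm{\nabla F(\bar\xi)}^2-l\beta$, so
$\sigma^2\leq-\dot\gamma+3l\beta+\beta^2$. It follows that
\[
\int_0^U\frac{\sigma^2}{\Gamma}
~\leq~\frac{\log(\Delta/\gamma_*)+\epsilon/2}{1-\epsilon/(8\pi)}
~=~\frac{4\pi-3\epsilon/2}{1-\epsilon/(8\pi)}~\leq~4\pi-\epsilon~.
\]
\lemref{lem:key} gives $\int_0^U\Gamma\leq CR^2/\epsilon^2$. Since
$\Gamma\geq\gamma_*/2$, this implies $U<U_0$. By Cauchy-Schwarz, it also implies
$\norm{\bar\xi(U)-\xi^\circ}\leq\int_0^U\sigma\leq\sqrt{4\pi C}R/\epsilon<D/2$. The only
remaining possibility is $\gamma(U)=\gamma_*$. For $t=\lfloor U/\eta\rfloor$, we
conclude that
\[
F(\xi_t)-F_{lin}(\bw^*)~\leq~\gamma_*+3l\nu~\leq~(e^{-4\pi}+\epsilon)\Delta~.
\]

\end{document}
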